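# RIGIDITY OF ACCEPTABLY SURE INEQUALITIES FOR CONTINUOUS LAW-INVARIANT DEVIATION MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deviation measure induces a partial order on random variables, whose inequalities Rockafellar, Uryasev and Zabarankin call "acceptably sure". For finite, continuous, law-invariant deviation measures on $\mathcal L^2$ of a standard atomless probability space, all isomorphisms between these orders are determined. The mappings are not assumed to be linear or continuous. Two such orders are isomorphic if and only if the deviation measures agree up to a positive factor and a reflection.

Every isomorphism is built from a translation, rescalings of the mean and of the centered part, and a measure-preserving rearrangement, with exactly three exceptions. These are the multiples of standard deviation, of mean absolute deviation, and of the distance from the mean to an expectile. The additional isomorphisms are Lorentz transformations in the first case and come from changes of probability in the other two.

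It follows that expectiles furnish the only acceptance sets in this class that remain in the class, for some reference probability, after a nonconstant change of numéraire. Here the numéraire and the new density are bounded above and away from zero. The surjective linear isometries between deviation measures in the class are identified as well.

**Keywords:** *deviation measures, acceptably sure inequalities, order isomorphisms, law invariance, expectiles, change of numéraire, convex analysis.*

## 1 Introduction

Rockafellar, Uryasev and Zabarankin [14] attached to each deviation measure an acceptance set of the kind studied by Artzner, Delbaen, Eber and Heath [2]. They proposed reading membership of $X-X'$ in that set as an inequality which holds "acceptably surely", and suggested that such inequalities could take over some of the work done by almost sure ones.

Almost sure inequalities carry very little information about the model behind them. They survive an equivalent change of probability, a change of currency, and the application of any increasing function to both sides. How much of that freedom is left for acceptably sure inequalities? In particular, suppose that only the partially ordered set is given, with no indication of how positions are added, which of them are cash, or what their expectations are. Can one still tell which deviation measure produced it? The correspondence in [14] does not decide this, because it uses both cash and expectation to pass from an acceptance set back to a deviation measure.

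We answer these questions for finite, continuous, law-invariant deviation measures on $\mathcal L^2$ of a standard atomless probability space. Within that class, the order determines the deviation measure up to a positive factor and a reflection. Ordinarily the only isomorphisms are the mappings

$$X\mapsto Z+a\,[\,EX+b\,(X-EX)\circ\pi\,],$$

with $a>0$, $b\ne0$ and $\pi$ measure-preserving. The exceptions are the multiples of standard deviation and a two-parameter family made up of mean absolute deviations and expectile deviations. Theorem 3 lists all the isomorphisms in every case.

Expectiles are already known to be distinguished among coherent risk measures as generalized quantiles [3] and through elicitability [18]. The classification singles them out for another reason, their behavior under a change of numéraire. Earlier work on numéraire invariance [7], [10] asks that an acceptance set be unchanged by every rescaling of its positions. We consider a single rescaling and allow both the acceptance set and the reference probability to change.

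Two lines of research are close to ours. The first, going back to Alexandrov [1] and Zeeman [17] and continued in [12] and [11], gives conditions under which order isomorphisms must be affine. For us that is a preliminary step, and the substance lies in finding out which affine mappings occur. The second concerns isometries. Kalton and Randrianantoanina [8] proved that the surjective isometries of a real rearrangement-invariant space on $[0,1]$ are weighted composition operators unless the space is $L^2$. Guo and Huang [6] have recently extended this, for order-continuous norms, to atomless localizable measure spaces.

Those theorems concern norms that depend only on $|X|$, and their proofs rely on changing the sign of $X$ on arbitrary sets. A deviation measure has no such invariance and may be asymmetric. Moreover an order isomorphism need not preserve cash or expectation, so it acts on the unit ball projectively rather than isometrically. We borrow from [8] the device of testing a pointwise sign condition on dyadic simple functions, but the analysis of that condition has to be different. Because our mappings act on $\mathcal L^2$, the results here do not in turn contain those of [8] and [6].

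After presenting the examples, we reduce to linear mappings and show that, away from standard deviation, these act state by state up to a correction of rank at most two. A variance estimate on risk envelopes then recovers the expectation, and the classification follows.

## 2 Orders and Their Isomorphisms

The probability space $(\Omega,\mathcal M,P)$ is standard and atomless. Up to null sets, we can and do take it to be $\{0,1\}^{\mathbb N}$ with the fair coin measure. We write $\|X\|$ for the norm of a random variable (r.v.) in $\mathcal L^2$ and $\sigma(X)$ for its standard deviation. The projection onto the subspace $\mathcal L^2_0$ of r.v.'s with mean zero is $\Pi X=X-EX$.

A *deviation measure* is a sublinear functional $\mathcal D$ that is unaffected by adding constants and is positive on nonconstant r.v.'s. Its *reflection* is $\tilde{\mathcal D}(X)=\mathcal D(-X)$. **Except in Example 5, all deviation measures are assumed to be finite and continuous on $\mathcal L^2$ and law-invariant**, the last meaning that $\mathcal D(X)$ depends only on the distribution of $X$. The associated risk measure, acceptance set and unit ball are

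$$\mathcal R(X)=\mathcal D(X)-EX,\qquad \mathcal A=\{X\mid\mathcal R(X)\le0\},\qquad \mathcal B=\{X\in\mathcal L^2_0\mid\mathcal D(X)\le1\}.$$

The dual cone and the risk envelope are

$$\mathcal A^*=\{Y\mid E[XY]\ge0\text{ for all }X\in\mathcal A\},\qquad \mathcal Q=\{Q\in\mathcal A^*\mid EQ=1\}.$$

We use the following facts from [14]. The set $\mathcal A$ is a closed convex cone whose nonzero elements have positive mean, so it is generated by $1+\mathcal B$. The set $\mathcal Q$ is weakly compact and generates $\mathcal A^*$. One has $\mathcal R(X)=\max_{Q\in\mathcal Q}E[-XQ]$, and the subgradient set $\partial\mathcal R(X)$ consists of the negatives of the maximizers.

It is also known that a closed, convex, law-invariant subset of $\mathcal L^2$ has a law-invariant support function and contains all conditional expectations of its elements; see [4]. Thus $\mathcal A$, $\mathcal B$ and $\mathcal Q$ are law-invariant and stable under conditioning. In particular, if $Y\in\partial\mathcal R(X)$ and $X$ is $\mathcal G$-measurable, then $E[Y|\mathcal G]\in\partial\mathcal R(X)$.

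By a *relabeling* we mean a bimeasurable bijection $\varphi$ of $\Omega$, modulo null sets, that preserves null sets in both directions. Its *Jacobian* is the r.v. $j>0$ such that $E[j\,(X\circ\varphi)]=EX$ for all $X$. A *rearrangement* is a relabeling with $j=1$. Any two disjoint sets of equal probability can be interchanged by a rearrangement that is its own inverse and fixes all other states.

**Proposition 1** (consequences of law invariance).

(a) *If $X\in\mathcal A$, $-Y\in\mathcal A^*$ and $E[XY]=0$, then $X$ and $Y$ are comonotone:*
$$[X(\omega)-X(\omega')]\,[Y(\omega)-Y(\omega')]\ge0\quad\text{for almost all }(\omega,\omega').$$
*In particular, every $X$ is comonotone with every $Y\in\partial\mathcal R(X)$.*

(b) *If $X$ and $Y$ are nonconstant, then $E[(X\circ\pi)Y]$ is not the same for all rearrangements $\pi$.*

(c) *The set $\mathcal B$ is bounded in $\mathcal L^1$, and the constant $1$ is not an extreme point of $\mathcal Q$.*

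**Proof.** If comonotonicity failed in (a), there would be numbers $x,y$ and subsets of $\{X>x,\,Y<y\}$ and $\{X<x,\,Y>y\}$ with equal positive probability. Interchanging them by $\pi$ would give $E[(X\circ\pi)Y]>E[XY]=0$, although $X\circ\pi\in\mathcal A$. The last assertion of (a) follows by considering $X+\mathcal R(X)$. For (b), first rearrange $X$ so that two such sets exist, and then interchange them.

For (c), let $X\in\mathcal L^2_0$ have median $m$. Choose $\varepsilon$ with values $\pm1$ and mean zero such that $\varepsilon(X-m)=|X-m|$. Then $E[X|\varepsilon]=\delta\varepsilon$, where $\delta=E|X-m|\ge\frac12E|X|$. For $X\in\mathcal B$ this gives $E|X|\le2/\mathcal D(\varepsilon)$, a bound independent of $X$. For $X=Q-1$ with $Q\in\mathcal Q$ nonconstant, it gives $1\pm\delta\varepsilon\in\mathcal Q$ with $\delta>0$. □

As in [14], $X\ge_{\mathcal A}X'$ means that $X-X'\in\mathcal A$. Subscripts will distinguish the objects belonging to two deviation measures $\mathcal D_1$ and $\mathcal D_2$.

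**Definition 1** (order isomorphisms). *An order isomorphism from $\mathcal D_1$ to $\mathcal D_2$ is any bijection $\Phi:\mathcal L^2\to\mathcal L^2$ such that*
$$X\ge_{\mathcal A_1}X'\iff\Phi(X)\ge_{\mathcal A_2}\Phi(X').$$

**Example 1** (elementary isomorphisms). *Suppose that $\mathcal D_2(bX)=\mathcal D_1(X)$ for all $X$, where $b\ne0$. For any $Z\in\mathcal L^2$, $a>0$ and rearrangement $\pi$, an order isomorphism is given by*
$$\Phi(X)=Z+a\,[\,EX+b\,(X-EX)\circ\pi\,].$$

**Detail.** The r.v. in brackets has mean $EX$, and its $\mathcal D_2$-deviation is $\mathcal D_1(X)$. □

**Example 2** (Lorentz transformations). *Let $\mathcal D_i=\rho_i\sigma$ and $q_i(X)=(EX)^2-\rho_i^2\sigma^2(X)$. A continuous linear bijection $T$ is an order isomorphism if and only if $E[T1]>0$ and $q_2\circ T$ is a positive multiple of $q_1$. These mappings include hyperbolic rotations, which move the constants and so are not elementary.*

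**Detail.** The two components of $\{q_i>0\}$ are the interiors of $\mathcal A_i$ and $-\mathcal A_i$, which gives sufficiency. Conversely, if $T\mathcal A_1=\mathcal A_2$, then $E[T1]>0$ and $q_2(T1)>0$. Also $q_2(T(1\pm X))=0$ whenever $X\in\mathcal L^2_0$ and $\rho_1\sigma(X)=1$. Adding and subtracting these two equations yields $q_2\circ T=q_2(T1)\,q_1$. □

**Example 3** (mean absolute deviation and expectiles). *For $|c|<k$, let $\mathcal D_{c,k}$ be the deviation measure with unit ball*
$$\mathcal B_{c,k}=\{X\in\mathcal L_0^2\mid E|X+c|\le k\}.$$
*Then $\mathcal D_{0,k}(X)=k^{-1}E|X-EX|$, while for $c\neq0$*
$$\mathcal D_{c,k}(X)=c^{-1}[EX-e_\tau(X)],\qquad \tau=(k-c)/(2k).$$
*Here the expectile $e_\tau(X)$ is the solution $e$ of $\tau E(X-e)_+=(1-\tau)E(X-e)_-$. If $\varphi$ is a relabeling with $j$ and $1/j$ bounded, then*
$$TX=EX+j\,(X-EX)\circ\varphi+c\,(j-1)EX$$
*is an order isomorphism from $\mathcal D_{c,k}$ to itself. It is elementary only when $j=1$.*

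**Detail.** The set $\mathcal B_{c,k}$ is a closed, convex, law-invariant neighborhood of $0$ in $\mathcal L^2_0$ and is bounded in $\mathcal L^1$, so it is the unit ball of a deviation measure. For nonconstant $X$, put $\lambda=\mathcal D_{c,k}(X)$ and $e=EX-c\lambda$. Then $E|X-e|=k\lambda$, hence $E(X-e)_\pm=(k\pm c)\lambda/2$. This gives both formulas.

The acceptance set is $\{X\mid E|X-(1-c)EX|\le kEX\}$. The mapping $T$ is bijective, preserves expectation, and satisfies
$$TX-(1-c)EX=j\,[X-(1-c)EX]\circ\varphi.$$
It therefore carries the acceptance set onto itself. On $\mathcal L^2_0$ one has $\|TX\|^2=E[(j\circ\varphi^{-1})X^2]$, which is proportional to $\|X\|^2$ only when $j=1$. □

The family in Example 3 is closed under positive scaling and reflection, since $b\mathcal B_{c,k}=\mathcal B_{bc,|b|k}$. For $c=1$ the risk measure is $-e_\tau$ with $\tau<\frac12$. Acceptance then amounts to a lower bound on the gain-loss ratio $EX_+/EX_-$ of Bernardo and Ledoit [5].

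## 3 Reduction to Linear Mappings

The affinity theorems in [12] and [11] require a supply of extreme rays of the cone. It is easier here to use extreme points of the risk envelope, which always exist. We claim no novelty for the method. Recovering points from prime ideals goes back to Kaplansky [9], and semicontinuous affine functions that are finite at a single extreme point are used in a related way by Roelands and Tiersma [15].

**Proposition 2** (affinity). *Every order isomorphism has the form $\Phi(X)=\Phi(0)+TX$, where $T$ is a continuous linear bijection with $T\mathcal A_1=\mathcal A_2$.*

**Proof.** Call a nonempty set $\mathcal I\subset\mathcal L^2$ an *ideal* if it is closed downward and any two of its elements have an upper bound in it. Call it *proper* if $\mathcal I\ne\mathcal L^2$. Call a proper ideal *prime* if any two proper ideals containing it lie in a common proper ideal. Order isomorphisms preserve these notions.

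*Step 1: for an extreme point $Q$ of $\mathcal Q$, each half-space $\mathcal H(Q,r)=\{X\mid E[XQ]<r\}$ is an ideal.* Only the existence of upper bounds needs proof. The functional
$$p(X,X')=\inf\{E[ZQ]\mid Z\ge_{\mathcal A}X,\ Z\ge_{\mathcal A}X'\}$$
is sublinear and lies between $E[XQ]$ and $\max\{\mathcal R(-X),\mathcal R(-X')\}$, so it is continuous. At any given pair it therefore agrees with one of its linear minorants $E[XY]+E[X'Y']$.

Since $p(-Z,0)\le0$ and $p(0,-Z)\le0$ for $Z\in\mathcal A$, both $Y$ and $Y'$ belong to $\mathcal A^*$. Since $p(Z,Z)=E[ZQ]$ for all $Z$, they sum to $Q$. Extremality makes them nonnegative multiples of $Q$. Thus $p(X,X')\le\max\{E[XQ],E[X'Q]\}$, as required.

*Step 2: identification of the prime ideals.* For an ideal $\mathcal I$, the function $f_{\mathcal I}(Q)=\sup_{X\in\mathcal I}E[XQ]$ on $\mathcal Q$ is weakly lower semicontinuous. It is affine, with values in $(-\infty,\infty]$, because $\mathcal I$ is directed. Moreover
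$$E[XQ]<f_{\mathcal I}(Q)\text{ for all }Q\in\mathcal Q\quad\Longrightarrow\quad X\in\mathcal I.\tag{1}$$
Indeed, finitely many of the weakly open sets $\{Q\mid E[(Z-X)Q]>0\}$ with $Z\in\mathcal I$ cover $\mathcal Q$, and an upper bound in $\mathcal I$ for those $Z$ dominates $X$. Hence the set $F(\mathcal I)=\{f_{\mathcal I}<\infty\}$ is nonempty when $\mathcal I$ is proper. It shrinks as $\mathcal I$ grows, and $F(\mathcal H(Q,r))=\{Q\}$.

We claim that a proper ideal $\mathcal I$ is prime exactly when $F(\mathcal I)$ is a singleton. If $F(\mathcal I)=\{Q\}$, then $Q$ is extreme, and any two proper ideals containing $\mathcal I$ lie in $\mathcal H(Q,r)$ for large $r$.

Conversely, let $\mathcal I$ be prime. Then $F(\mathcal I)$ contains at most one extreme point of $\mathcal Q$, since half-spaces for two different ones cannot lie in a common proper ideal. For every $Z$, the minimizers of $f_{\mathcal I}(Q)-E[ZQ]$ form a nonempty closed face of $\mathcal Q$ within $F(\mathcal I)$, and this face contains an extreme point. So a single point $Q_0$ is a minimizer for every $Z$. For $Q\in F(\mathcal I)$ it follows that $E[Z(Q-Q_0)]$ is bounded above in $Z$, whence $Q=Q_0$.

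*Step 3: the action on extreme points.* Let $Q'$ be extreme in $\mathcal Q_2$. The prime ideals $\Phi^{-1}(\mathcal H(Q',r))$ are nested, so they all determine the same extreme point $Q$ of $\mathcal Q_1$. Different $Q'$ yield different $Q$, because two prime ideals determine the same point exactly when they lie in a common proper ideal.

By (1), $E[XQ]<E[ZQ]$ implies $E[\Phi(X)Q']\le E[\Phi(Z)Q']$. The function $\psi(x)=\sup\{E[\Phi(Z)Q']\mid E[ZQ]<x\}$ is therefore finite and nondecreasing, and
$$\psi(x)\le E[\Phi(X)Q']\le\psi(x+)\quad\text{for }x=E[XQ].\tag{2}$$
It is nonconstant because $\Phi$ is onto.

*Step 4: $\psi$ is affine.* By Proposition 1(c), $Q'$ is nonconstant. Choose rearrangements $\pi,\pi'$ moving disjoint sets, each of which interchanges a set where $Q'>1$ with a set where $Q'<1$. Then
$$Q'_1=Q',\qquad Q_2'=Q'\circ\pi\circ\pi',\qquad Q'_3=Q'\circ\pi,\qquad Q'_4=Q'\circ\pi'$$
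are distinct extreme points with $Q_1'+Q_2'=Q_3'+Q_4'$. Let $Q_i$ and $\psi_i$ correspond to them as in Step 3. By (2),
$$\psi_1(x_1)+\psi_2(x_2)=\psi_3(x_3)+\psi_4(x_4)$$
whenever the numbers $x_i=E[XQ_i]$ avoid the countably many discontinuities.

Any three of the $Q_i$ are linearly independent, being noncollinear points with mean $1$. All four cannot be independent, since $\psi_1$ would then be constant. Thus $x_1=\lambda_2x_2+\lambda_3x_3+\lambda_4x_4$ with every $\lambda_i\ne0$, and the equation holds for almost every $(x_2,x_3,x_4)\in\mathbb R^3$. Differentiating in $x_2$ and $x_3$ in the sense of distributions gives $\psi_1''=0$. By monotonicity, $\psi_1$ is affine everywhere.

It follows from (2) that $X\mapsto E[\Phi(X)Q']$ is affine and continuous for every extreme $Q'$. These $Q'$ separate the points of $\mathcal L^2$, by the Krein–Milman theorem and the fact that $\mathcal A_2\cap(-\mathcal A_2)=\{0\}$. Hence $T=\Phi-\Phi(0)$ is linear and has closed graph. □

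## 4 Localization in the State Space

Standard deviation has subgradients that are affine functions of the r.v. at which they are taken. We first extract a nonlinear function from every other deviation measure.

**Proposition 3** (a nonlinear profile). *Suppose $\mathcal D$ is not a multiple of $\sigma$. Then there are an r.v. $\bar X$, whose distribution has support $\mathbb R$, and a nondecreasing, nonaffine function $g:\mathbb R\to\mathbb R$ such that $\mathcal R(\bar X)=0$ and $\partial\mathcal R(\bar X)=\{g(\bar X)\}$.*

*Furthermore, if $X_n\to\bar X\circ\pi$ for a rearrangement $\pi$, and $Y_n\in\partial\mathcal R(X_n)$, then*

(a) *$Y_n\to g(\bar X)\circ\pi$ weakly;*

(b) *if $(X_n,Y_n)$ equals $(x_n,y_n)$ with positive probability and $x_n$ tends to a continuity point $x$ of $g$, then $y_n\to g(x)$.*

**Proof.** By Mazur's theorem [13], a continuous convex functional on a separable Banach space has a unique subgradient at every point of a dense $G_\delta$ set. For each open interval $J$ with rational endpoints, the condition $P\{X\in J\}>0$ defines a dense open set. There is thus a dense set of $X$ having both full support and a unique subgradient $Y$ of $\mathcal R$. Uniqueness gives $Y=E[Y|X]$, and Proposition 1(a) then gives $Y=g(X)$ for a nondecreasing $g:\mathbb R\to\mathbb R$.

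Suppose $g$ were affine for every such $X$. The subgradient $Y+1$ of $\mathcal D$ has mean zero and inner product $\mathcal D(X)$ with $X$, so it would equal $\mathcal D(X)\sigma(X)^{-2}\Pi X$. By continuity, all unit vectors $X,Z\in\mathcal L^2_0$ would satisfy
$$\mathcal D(Z)\ge\mathcal D(X)E[XZ]=\mathcal D(X)\big(1-\tfrac12\|X-Z\|^2\big).$$
Then $\mathcal D$ would have zero derivative along every great circle and be a multiple of $\sigma$. So some $g$ is nonaffine, and we take $\bar X=X+\mathcal R(X)$, translating $g$ accordingly.

For the remaining claims we may take $\pi$ to be the identity. The $Y_n$ are bounded and their weak cluster points belong to $\partial\mathcal R(\bar X)$, which proves (a). For (b), let $B=\{x+\epsilon<\bar X<x+2\epsilon\}$ and $B_n=B\cap\{X_n>x_n\}$. Then $P(B)>0$ and $1_{B_n}\to1_B$ in $\mathcal L^2$. Comonotonicity gives $y_nP(B_n)\le E[Y_n1_{B_n}]$, so $\limsup y_n\le g(x+2\epsilon)$. Likewise $\liminf y_n\ge g(x-2\epsilon)$. Let $\epsilon\to0$. □

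A *cell of level $n$* is a subset of $\Omega$ obtained by fixing the first $n$ coordinates. Let $\mathcal V_n$ be the space of r.v.'s constant on these cells, let $E_n$ be conditional expectation onto it, and put $\mathcal V=\bigcup_n\mathcal V_n$. A permutation of the cells of level $n$ acts as a rearrangement by changing only the first $n$ coordinates. Each $z\in\Omega$ gives a functional $\delta_z(X)=X(z)$ on $\mathcal V$. These functionals, together with $E$, are linearly independent.

**Definition 2** (contact pairs and two-point functionals). *A contact pair is a pair $(X,Y)$ with $\mathcal R(X)=0$ and $Y\in\partial\mathcal R(X)$. A two-point functional is a linear combination, on $\mathcal V$, of $E$ and at most two evaluations $\delta_z$.*

The sign condition in the next result is the counterpart for cones of the one defining Flinn pairs in [8].

**Proposition 4** (two-point localization). *Suppose $\mathcal D$ is not a multiple of $\sigma$. Let $t$ and $s$ be linear functionals on $\mathcal V$, with $t$ unbounded in the $\mathcal L^2$ norm, such that*
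$$t(X)\,s(Y)\ge0\quad\text{for every contact pair }(X,Y)\in\mathcal V\times\mathcal V.$$
*Then at least one of $t$ and $s$ is a two-point functional.*

**Proof.** By repeated halving there is a point $z$ such that, for every cell $I$ containing $z$, $t$ is unbounded on the elements of $\mathcal V$ supported in $I$. Call $X\in\mathcal V_n$ *smooth* if the restriction of $\mathcal R$ to $\mathcal V_n$ is differentiable at $X$. Smooth points are dense in $\mathcal V_n$, and the gradient at such a point is the only element of $\partial\mathcal R(X)\cap\mathcal V_n$.

*Step 1: the sign condition passes to differences.* Let $X\in\mathcal V_n$ be smooth with gradient $Y$. Let $\pi$ permute the cells of level $n$ while fixing the cell $I$ that contains $z$. We claim that
$$t(X-X\circ\pi)\;s(Y-Y\circ\pi)\ge0.\tag{3}$$
Put $d=t(X-X\circ\pi)$. By symmetry between $X$ and $X\circ\pi$, it suffices to treat $d>0$.

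Take $G_m\in\mathcal V$ supported in $I$ with $t(G_m)=1$ and $\|G_m\|\to0$. By the intermediate value theorem there is a bounded sequence $\theta_m$ such that, for large $m$,
$$Z_m=X+\theta_mG_m+\mathcal R(X+\theta_mG_m)$$
has $t(Z_m)=d/2$. Since $Z_m-Z_m\circ\pi=X-X\circ\pi$, we also have $t(Z_m\circ\pi)=-d/2$.

Choose $Y_m\in\partial\mathcal R(Z_m)$ measurable with respect to the finite algebra generated by $G_m$ and the cells of level $n$. Both $(Z_m,Y_m)$ and $(Z_m\circ\pi,Y_m\circ\pi)$ are contact pairs, so $s(Y_m)\ge0\ge s(Y_m\circ\pi)$. Outside $I$ we have $Y_m=E_nY_m$, and therefore
$$s\big(E_nY_m-(E_nY_m)\circ\pi\big)=s(Y_m-Y_m\circ\pi)\ge0.$$
The bounded sequence $Y_m$ has its weak cluster points in $\partial\mathcal R(X)$. Hence $E_nY_m\to Y$ in the finite-dimensional space $\mathcal V_n$, and (3) follows.

*Step 2: a graph with no two disjoint edges.* Take as vertices the cells of level $n$ not containing $z$. Join two of them when $t$ and $s$ both take different values on their indicators. We claim that, for all large $n$, this graph has no two disjoint edges.

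Let $\bar X$ and $g$ come from Proposition 3. As $g$ is not affine, there is an $h>0$ for which $g(x+h)-g(x)$ is not almost everywhere constant. Choose two intervals of length $h$ with endpoints at continuity points and with different increments of $g$. Lengthen slightly the one with the smaller increment. This yields continuity points $u_1,v_1,u_2,v_2$ with
$$0<u_1-v_1<u_2-v_2,\qquad g(u_1)-g(v_1)>g(u_2)-g(v_2).$$

Suppose that disjoint edges $\{I_1,I_2\}$ and $\{I_3,I_4\}$ exist at infinitely many levels. Label them so that
$$\lambda=t(1_{I_1}-1_{I_2})\ \ge\ \lambda'=t(1_{I_3}-1_{I_4})>0,$$
and let $\mu,\mu'$ be the corresponding nonzero values of $s$. Put $v_3=0$ and $u_3=(\lambda'/\lambda)(u_1-v_1+u_2-v_2)/2$; this is bounded in $n$.

Alter $E_n\bar X$ on six cells so that it takes the six values $u_r,v_r$ there. Then perturb it uniformly by less than $1/n$ to a smooth $X_n$, with gradient $Y_n$. Write $\Delta_r$ and $\Gamma_r$ for the increments of $X_n$ and $Y_n$ from the $v_r$-cell to the $u_r$-cell. If the perturbation is small enough, then
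$$\Delta_1>0,\qquad \lambda'\Delta_1<\lambda\Delta_3<\lambda'\Delta_2.$$
Since $X_n\to\bar X$, Proposition 3(b) and comonotonicity give $\Gamma_1>\Gamma_2\ge0$ for large $n$.

For $r=1,2$, permute the values of $X_n$ so that those from the cells of $v_3,u_3,u_r,v_r$ occupy $I_1,I_2,I_3,I_4$, in that order. The result is smooth, and its gradient is $Y_n$ permuted in the same way. Apply (3) to the permutation that interchanges $I_1$ with $I_2$ and $I_3$ with $I_4$:
$$(\lambda'\Delta_r-\lambda\Delta_3)(\mu'\Gamma_r-\mu\Gamma_3)\ge0.$$
Thus $\mu'\Gamma_1\le\mu\Gamma_3\le\mu'\Gamma_2$, which forces $\mu'\le0$. Interchanging only $I_3$ and $I_4$, with $r=1$, gives $\mu'\Gamma_1\ge0$. So $\mu'=0$, a contradiction.

*Step 3: conclusion.* In a graph with no two disjoint edges, the edges either share a vertex or form a triangle. A triangle is impossible here when $n\ge3$. A fourth vertex could agree in $t$ with at most one of its corners and in $s$ with at most one, so it would be joined to a corner.

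After one vertex is deleted, therefore, any two of the remaining cells agree in $t$ or in $s$. One of the two functionals is then constant on those cells. Indeed, if two cells differ in $t$, they agree in $s$, and every other cell differs in $t$ from one of them.

Consequently one of $t,s$ has, at infinitely many levels, a common value on all cells but at most two. By additivity this holds at every level, and for $n\ge3$ the common value is $\kappa2^{-n}$ with $\kappa$ independent of $n$. Subtract $\kappa E$. What remains is nonzero on at most two cells of each level. The number of those cells cannot decrease with the level, so eventually each has exactly one such subcell, carrying the same value. The remainder is thus a combination of at most two evaluations. □

By a *weighted composition* we mean a continuous linear bijection of $\mathcal L^2$ having the form $WX=w\,(X\circ\varphi)$, with $\varphi$ a relabeling. Its inverse and adjoint are again weighted compositions, and
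$$(W^*)^{-1}Y=(j/w)\,(Y\circ\varphi).$$

**Theorem 1** (statewise action). *Let $\mathcal D_1,\mathcal D_2$ be continuous and law-invariant, with $\mathcal D_1$ not a multiple of $\sigma$. For every linear order isomorphism $T$ from $\mathcal D_1$ to $\mathcal D_2$, there is a weighted composition $W$ such that*
$$\Pi T\Pi=\Pi W\Pi,\qquad \Pi T^{-1}\Pi=\Pi W^{-1}\Pi.$$

**Proof.** The mapping $T$ is continuous by Proposition 2. Put $S=(T^*)^{-1}$, so that $S\mathcal A_1^*=\mathcal A_2^*$ and $E[(TX)(SY)]=E[XY]$. By fixing Borel versions on a countable algebraic basis of $\mathcal V$, we obtain linear functionals on $\mathcal V$,
$$t_\omega(X)=(TX)(\omega),\qquad s_\omega(Y)=(SY)(\omega).$$

*Step 1: for almost every pair $(\omega,\omega')$, one of $t=t_\omega-t_{\omega'}$ and $s=s_\omega-s_{\omega'}$ is two-point.* If $(X,Y)$ is a contact pair for $\mathcal R_1$, then $TX$ and $SY$ are comonotone by Proposition 1(a). Apply this to a countable dense set of the contact pairs in each $\mathcal V_n\times\mathcal V_n$. It follows that the sign condition of Proposition 4 holds for almost every $(\omega,\omega')$.

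Suppose that $t$ were bounded for a set of pairs of positive probability. There would then be a state $\omega'$, a number $M$ and a set $A$ with $P(A)>0$ such that $\|t_\omega-t_{\omega'}\|\le M$ for $\omega\in A$. For $X\in\mathcal V$ and any $Y\in\mathcal L^2_0$ supported in $A$,
$$|E[X\,T^*Y]|=\Big|\int_AY(\omega)\,(t_\omega-t_{\omega'})(X)\,dP(\omega)\Big|\le M\|X\|\,E|Y|.$$
Thus $\|T^*Y\|\le M\,E|Y|$. This contradicts the invertibility of $T^*$, since $E|Y|/\|Y\|$ can be arbitrarily small. So Proposition 4 applies.

*Step 2: from pairs of states to single states.* Let $U$ be either $T$ or $S$, with functionals $u_\omega$. Call $\omega$ and $\omega'$ equivalent if $u_\omega-u_{\omega'}$ is a finite combination of $E$ and evaluations. This relation is Borel, and the coefficients and evaluation points depend in a Borel way on the countably many values of the functional on indicators of cells. By Fubini's theorem, almost every equivalent pair lies in one of the countably many classes of positive probability.

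On such a class, with a base point $\omega_0$, write
$$u_\omega=u_{\omega_0}+v(\omega)E+\nu_\omega,$$
where $\nu_\omega$ is a finitely supported signed measure. Call a point *frequent* if it is an atom of $\nu_\omega$ with positive probability, and *rare* otherwise. There are only countably many frequent points.

Almost every $\nu_\omega$ has a rare atom. Otherwise $u_\omega$ would lie in a fixed finite-dimensional space for all $\omega$ in some set $A$ of positive probability. Then $X\mapsto1_AUX$ would have finite rank, although $U$ is onto.

For almost every pair in the class, no rare atom of either measure is an atom of the other. So if $u_\omega-u_{\omega'}$ is two-point, each measure has exactly one rare atom and their frequent parts coincide. Within each class, group the states having exactly one rare atom according to their frequent part. Call the groups of positive probability *$U$-blocks*. Almost every pair with a two-point difference lies in a common $U$-block. On each block,
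$$u_\omega=w(\omega)\,\delta_{\varphi(\omega)}+v(\omega)E+\ell,\tag{4}$$
where $\ell$ is a fixed functional, $w\ne0$, and $\varphi$ has an atomless distribution.

By Step 1, almost every pair lies in a common $T$-block or a common $S$-block. Suppose no $T$-block has probability one. Choose $A$ with $0<P(A)<1$, taking it to be a $T$-block if there is one. Almost every pair in $A\times A^c$ then lies in a common $S$-block, and Fubini's theorem shows that a single $S$-block has probability one. We can therefore fix $U\in\{T,S\}$ for which (4) holds almost surely.

*Step 3: the first term in (4) is a weighted composition.* If $\ell$ were unbounded, repeated halving would give $X_n\in\mathcal V$, supported in cells shrinking to a point, with $\|X_n\|\to0$ and $\ell(X_n)=1$. Since $\varphi$ almost surely misses that point, (4) would give $UX_n\to1$ almost surely. This is impossible, so $\ell$ is bounded. Evaluating $U1_I$ outside $\varphi^{-1}(I)$, for each of the two cells $I$ of level one, shows that $v\in\mathcal L^2$.

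Hence $W_UX=w\,(X\circ\varphi)$ is bounded on $\mathcal V$. The image of the measure $w^2P$ under $\varphi$ thus has a bounded density $m$. The same formula then defines $W_U$ on all of $\mathcal L^2$, with $\|W_UX\|^2=E[mX^2]$.

As a finite-rank perturbation of $U$, the operator $W_U$ has a finite-dimensional kernel and a closed range of finite codimension. The kernel consists of the r.v.'s supported in $\{m=0\}$, so it is trivial. The orthogonal complement of the range is stable under multiplication by the indicators of the sets $\varphi^{-1}(A)$. Because $\varphi$ has an atomless distribution, this complement would be infinite-dimensional if it were nonzero. So $W_U$ is bijective.

In particular $w1_A$ is in the range for every $A$, which means that $\varphi$ generates $\mathcal M$ modulo null sets. Its distribution is equivalent to $P$, since $m>0$ and $w\ne0$. On a standard space, these properties make $\varphi$ a relabeling.

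*Step 4: the other operator has the same form.* The operator $(U^*)^{-1}$ differs from $(W_U^*)^{-1}$ by finite rank. So there is a weighted composition $W$ such that, with $W'=(W^*)^{-1}$,
$$(TX)(\omega)=(WX)(\omega)+E[K_\omega X],\qquad (SY)(\omega)=(W'Y)(\omega)+E[K'_\omega Y],$$
for certain $K_\omega,K'_\omega\in\mathcal L^2$. For almost every pair $(\omega,\omega')$, the functionals in Step 1 are therefore
$$t(X)=\alpha X(z)-\alpha'X(z')+E[KX],\qquad s(Y)=\gamma Y(z)-\gamma'Y(z')+E[K'Y].$$
Here $z\ne z'$, the four coefficients are nonzero, $K=K_\omega-K_{\omega'}$ and $K'=K'_\omega-K'_{\omega'}$. By (4), at least one of $K,K'$ is a constant r.v. We show that both are.

Take $\bar X$ and $g$ from Proposition 3 for $\mathcal D_1$. Fix a rearrangement $\pi$ and continuity points $x,x'$ of $g$. Alter $E_n(\bar X\circ\pi)$ to have the values $x,x'$ on the cells of $z,z'$, and add the constant, tending to zero, that makes its risk vanish. Pair this r.v. with a subgradient in $\mathcal V_n$. In the limit, the sign condition and Proposition 3 give
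$$(\alpha x-\alpha'x'+r_\pi)\,\big(\gamma g(x)-\gamma'g(x')+r'_\pi\big)\ge0,$$
where $r_\pi=E[K(\bar X\circ\pi)]$ and $r'_\pi=E[K'(g(\bar X)\circ\pi)]$. Approaching a zero of the first factor from both sides, we obtain
$$\gamma g(x)-\gamma'g\big((\alpha x+r_\pi)/\alpha'\big)+r'_\pi=0$$
for all but countably many $x$.

If $r_\pi$ is independent of $\pi$, this equation shows that $r'_\pi$ is too. The converse also holds, because a nonconstant monotone function cannot agree almost everywhere with a proper translate of itself. By Proposition 1(b), both $K$ and $K'$ are constant.

Thus $\Pi K_\omega$ and $\Pi K'_\omega$ are almost surely independent of $\omega$. This says that $\Pi T\Pi=\Pi W\Pi$ and $\Pi S\Pi=\Pi W'\Pi$. Taking adjoints in the second equation completes the proof. □

## 5 Recovery of Expectation and Deviation

Theorem 1 leaves the weight and the rank-two correction free. The boundedness of the risk envelopes removes most of that freedom.

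**Theorem 2** (preservation of expectation). *Under the hypotheses of Theorem 1, there are numbers $a>0$ and $b\ne0$, an r.v. $X_0\in\mathcal L^2_0$, and a relabeling $\varphi$ with $j$ and $1/j$ bounded, such that*
$$TX=a\,[\,(1+X_0)EX+b\,j\,(X-EX)\circ\varphi\,].$$
*In particular, $E[TX]=a\,EX$.*

**Proof.** Keep $S=(T^*)^{-1}$ and $W'=(W^*)^{-1}$. Let $M_i=\sup\{\sigma^2(Q)\mid Q\in\mathcal Q_i\}$, so that $0<M_i<\infty$.

Given $Q\in\mathcal Q_1$, let $Q_n$ be $Q$ composed with the $n$-fold shift of coordinates. Then $Q_n\in\mathcal Q_1$ is independent of $\mathcal V_n$, so $Q_n-1\to0$ weakly. Write $\|W'X\|^2=E[mX^2]$ with $m$ bounded. The uniform integrability of $(Q_n-1)^2$ allows us to replace $m$ by $E_nm$ in the limit, which gives
$$\|W'(Q_n-1)\|^2\to Em\cdot\sigma^2(Q)=\|W'1\|^2\sigma^2(Q).$$
Since $S-W'$ has finite rank, it follows that
$$E[SQ_n]\to E[S1],\qquad \sigma^2(SQ_n)\to\sigma^2(S1)+\|W'1\|^2\sigma^2(Q).$$
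But $SQ_n\in\mathcal A_2^*$, so $\sigma^2(SQ_n)\le M_2(E[SQ_n])^2$. Take the supremum over $Q$, and repeat the argument for $S^{-1}=T^*$ and $(W')^{-1}=W^*$. This yields
$$\begin{aligned}\sigma^2(S1)+\|W'1\|^2M_1&\le M_2\,(E[S1])^2,\\ \sigma^2(T^*1)+\|W^*1\|^2M_2&\le M_1\,(E[T^*1])^2.\end{aligned}\tag{5}$$

Now consider the operator
$$\Pi-(\Pi S\Pi)(\Pi S^{-1}\Pi)=\Pi S(\mathrm{Id}-\Pi)S^{-1}\Pi.$$
It has rank at most one, and its trace is $E[S^{-1}\Pi S1]=1-E[S1]\,E[S^{-1}1]$. By Theorem 1, the left side does not change when $S$ is replaced by $W'$. Hence
$$E[S1]\,E[T^*1]=E[W'1]\,E[W^*1].$$
The product of the right sides in (5) is therefore at most $M_1M_2\|W'1\|^2\|W^*1\|^2$, while the product of the left sides is at least that. Equality must hold throughout. In particular, $\sigma(T^*1)=0$ and $|E[W'1]|=\|W'1\|$.

So $T^*1$ is a constant $a$, and $a=E[T1]>0$. Also $W'1=j/w$ is constant, where $WX=w\,(X\circ\varphi)$. Thus $w=abj$ for some $b\ne0$. The operators $T$ and $W$ both map $\mathcal L^2_0$ into itself, so they agree there by Theorem 1. Put $X_0=a^{-1}T1-1$. Finally, $j$ and $1/j$ are bounded because $W$ is bounded and invertible and $\|j\,(X\circ\varphi)\|^2=E[(j\circ\varphi^{-1})X^2]$. □

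We can now show that the examples of Section 2 account for everything.

**Theorem 3** (classification of order isomorphisms). *Let $\mathcal D_1$ and $\mathcal D_2$ be finite, continuous, law-invariant deviation measures on $\mathcal L^2$ of a standard atomless probability space. An order isomorphism from $\mathcal D_1$ to $\mathcal D_2$ exists if and only if $\mathcal D_2$ is a positive multiple of $\mathcal D_1$ or of $\tilde{\mathcal D}_1$. The order isomorphisms are then exactly the following.*

(a) *If $\mathcal D_2$ is a multiple of $\sigma$, they are the translates of the mappings in Example 2.*

(b) *If $\mathcal D_2=\mathcal D_{c,k}$, they are the mappings*
$$\Phi(X)=Z+a\,[\,EX+b\,j\,(X-EX)\circ\varphi+c\,(j-1)EX\,],$$
*where $Z\in\mathcal L^2$, $a>0$, $\mathcal D_2(b\,\cdot)=\mathcal D_1$, and $\varphi$ is a relabeling with $j$ and $1/j$ bounded.*

(c) *In all other cases, they are the elementary mappings of Example 1.*

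**Proof.** The listed mappings are order isomorphisms by Examples 1, 2 and 3. For the converse, Proposition 2 allows us to consider a linear order isomorphism $T$.

Suppose first that $\mathcal D_1$ is not a multiple of $\sigma$, and write $T$ as in Theorem 2. By composing with an elementary mapping, which replaces $\mathcal D_1(X)$ by $\mathcal D_1(X/b)$, we may assume that $a=b=1$. We must show that $\mathcal D_1=\mathcal D_2$ and that one of two alternatives holds: either $j=1$ and $X_0=0$, or $\mathcal D_2=\mathcal D_{c,k}$ and $X_0=c(j-1)$.

Let $h_i(Y)=\sup_{X\in\mathcal B_i}E[XY]$. These functionals are nonnegative, sublinear, lower semicontinuous, law-invariant and unaffected by adding constants. They are finite on bounded r.v.'s by Proposition 1(c). The values of $h_i$ on simple r.v.'s determine $\mathcal B_i$. Indeed, $X\in\mathcal B_i$ if and only if $E_nX\in\mathcal B_i$ for all $n$, and the support function of $\mathcal B_i\cap\mathcal V_n$ on $\mathcal V_n$ is $h_i$.

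Since $T$ maps $1+\mathcal B_1$ onto $1+\mathcal B_2$, we have
$$h_2(Y\circ\varphi)=h_1(Y)+E[X_0\,(Y\circ\varphi)]\quad\text{for bounded }Y.\tag{6}$$
If $j=1$, this shows that $E[X_0Y]$ depends only on the distribution of the bounded r.v. $Y$. Then $X_0=0$ by Proposition 1(b), and $\mathcal B_1=\mathcal B_2$.

Assume from now on that $j$ is not identically $1$. Then $P'=P\circ\varphi^{-1}$ is equivalent to $P$ but different from it.

*Step 1: the symmetrized functionals do not depend on probabilities.* Put $\bar h_i(Y)=h_i(Y)+h_i(-Y)$, so that $\bar h_2(Y\circ\varphi)=\bar h_1(Y)$. Fix values $y_1<\dots<y_m$. For a strictly positive probability vector $p$, let $F_i(p)$ be the value of $\bar h_i$ at an r.v. taking these values with those probabilities. Then $F_1(p)=F_2(p')$ whenever some partition of $\Omega$ has probabilities $p$ under $P$ and $p'$ under $P'$.

Choose a set $G$ with $P(G)\ne P'(G)$. Lyapunov's theorem says that the range of an atomless finite-dimensional vector measure is convex [16, Theorem 5.5]. It lets us split $G$ in any proportions $\xi$, and $G^c$ in any proportions $\zeta$, for both measures at once. The resulting partition has
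$$p=P(G)\xi+P(G^c)\zeta,\qquad p'=P'(G)\xi+P'(G^c)\zeta.$$
The linear mapping $(\xi,\zeta)\mapsto(p,p')$ is invertible and fixes every pair of equal vectors. For given $p$, therefore, all nearby probability vectors $p'$ occur. Hence $F_2$ is locally constant, and $F_1$ and $F_2$ are equal to the same constant.

In particular, there is a number $k$ such that $\bar h_i(1_A)=k$ whenever $0<P(A)<1$. For general $m$, let $p$ tend to $(\frac12,0,\dots,0,\frac12)$. Lower semicontinuity gives
$$\bar h_i(Y)\ge k\,(\sup Y-\inf Y)\quad\text{for simple }Y.\tag{7}$$

*Step 2: determination of $h_i$.* Write $\eta_i(p)=h_i(1_A)$ when $P(A)=p\in(0,1)$, so that $\eta_i(p)+\eta_i(1-p)=k$. For simple $Y$, sublinearity gives
$$h_i(Y)\le\int_{\inf Y}^{\sup Y}\eta_i(P\{Y>r\})\,dr,\qquad h_i(-Y)\le\int_{\inf Y}^{\sup Y}\eta_i(1-P\{Y>r\})\,dr.$$
The right sides sum to $k(\sup Y-\inf Y)$, so by (7) both inequalities are equations.

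Apply the first to $Y=1_A+1_B$, where $P(A)=P(B)=p$, $P(A\cap B)=p-\delta>0$ and $p+\delta<1$. We get
$$\eta_i(p+\delta)+\eta_i(p-\delta)=h_i(1_A+1_B)\le2\eta_i(p).$$
The identity $\eta_i(p)=k-\eta_i(1-p)$ yields the reverse inequality. As $0\le\eta_i\le k$, the function $\eta_i$ is affine. Write $\eta_i(p)=\alpha_i(1-p)+\beta_ip$, with $\alpha_i,\beta_i\ge0$ and $\alpha_i+\beta_i=k$.

For $Y=1_A$, equation (6) reads
$$\eta_2(P'(A))=\eta_1(P(A))+E[X_0\,(1_A\circ\varphi)].\tag{8}$$
Letting $P(A)$ tend to $0$ and to $1$ shows that $\alpha_1=\alpha_2=\alpha$ and $\beta_1=\beta_2=\beta$. Therefore
$$h_1(Y)=h_2(Y)=\alpha\,(\sup Y-EY)+\beta\,(EY-\inf Y)\quad\text{for simple }Y.\tag{9}$$

*Step 3: identification with Example 3.* Put $c=\alpha-\beta$. An r.v. $X\in\mathcal L^2_0$ satisfies $E|X+c|\le k$ exactly when $X+c=\alpha Z_1-\beta Z_2$ for probability densities $Z_1,Z_2\in\mathcal L^2$. The support function of this closed, convex, law-invariant set is thus also given by (9). So the set equals both $\mathcal B_1$ and $\mathcal B_2$.

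If $|c|=k$, its elements would have a common upper or lower bound, and it could not be a neighborhood of $0$ in $\mathcal L^2_0$. Hence $|c|<k$ and $\mathcal D_1=\mathcal D_2=\mathcal D_{c,k}$, the parameters being uniquely determined through (9). Finally, (8) becomes
$$E[X_0\,(1_A\circ\varphi)]=c\,[P(A)-P'(A)]=E[c(j-1)\,(1_A\circ\varphi)],$$
so that $X_0=c(j-1)$.

There remains the case where $\mathcal D_1$ is a multiple of $\sigma$. If $\mathcal D_2$ were not, the case just settled could be applied to $T^{-1}$, and it would make $\mathcal D_2$ a multiple of $\sigma$ after all. Both are therefore multiples of $\sigma$, and Example 2 applies. □

**Example 4** (orders from CVaR). *For $\alpha,\beta\in(0,1)$, the orders induced by the CVaR-deviations at levels $\alpha$ and $\beta$ are isomorphic if and only if $\beta=\alpha$ or $\beta=1-\alpha$. All isomorphisms between them are elementary.*

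**Detail.** By [14, Example 12], the envelope at level $\alpha$ satisfies
$$\mathcal Q-1=\{Y\in\mathcal L^2_0\mid-1\le Y\le(1-\alpha)/\alpha\}.$$
The condition $\mathcal D_2(b\,\cdot)=\mathcal D_1$ means that $b(\mathcal Q_2-1)=\mathcal Q_1-1$. Comparing the bounds, we find that this is possible with $b>0$ exactly when $\beta=\alpha$, and with $b<0$ exactly when $\beta=1-\alpha$.

On $\mathcal L^2_0$ the support function of $\mathcal B$ is the gauge of $1-\mathcal Q$. Its value at the indicator of a set of probability $p$ is therefore $\max\{1-p,\ p\alpha/(1-\alpha)\}$. This is neither affine in $p$, as in (9), nor a multiple of $\sqrt{p(1-p)}$. Case (c) applies. □

**Example 5** (need for the assumptions). *Theorem 3 fails if finiteness, atomlessness or law invariance is dropped.*

**Detail.** The lower range $EX-\inf X$ is lower semicontinuous and law-invariant but not finite. It induces the almost sure order, for which $X\mapsto f(X)$ is an isomorphism whenever $f:\mathbb R\to\mathbb R$ is increasing and bi-Lipschitz. On finitely many equally likely states, the same deviation measure is finite and continuous. Without law invariance, one can take $\mathcal D_2(X)=\mathcal D_1(L\Pi X)$ for any bounded invertible operator $L$ on $\mathcal L^2_0$. □

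## 6 Isometries and Changes of Numéraire

The first consequence is a counterpart of the theorem of Kalton and Randrianantoanina for functionals that need be neither symmetric nor determined by $|X|$.

**Theorem 4** (isometries of deviation measures). *Let $\mathcal D_1,\mathcal D_2$ be as in Theorem 3, and let $L$ be a linear bijection of $\mathcal L^2_0$ with $\mathcal D_2(LX)=\mathcal D_1(X)$. Unless $\mathcal D_1$ is a multiple of standard deviation or of mean absolute deviation, one has $LX=b\,(X\circ\pi)$ for a number $b\ne0$ and a rearrangement $\pi$. For multiples of mean absolute deviation one has $LX=b\,j\,(X\circ\varphi)$, with $\varphi$ as in Theorem 3(b). For multiples of standard deviation, $L$ is a multiple of an orthogonal operator.*

**Proof.** Apply Theorem 3 to $TX=EX+L\Pi X$. In case (b), the equation $T1=1$ gives $a=1$ and $c(j-1)=0$. So $j=1$ unless $c=0$. The other two cases are immediate. □

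The second consequence concerns the unit of account. When positions are quoted in units of an asset with payoff $N$, the acceptance set $\mathcal A$ becomes $\mathcal A/N=\{X/N\mid X\in\mathcal A\}$. One may ask whether the same decisions can still be described by a law-invariant criterion, if the reference probability is allowed to change too.

**Theorem 5** (change of numéraire). *Let $\mathcal A$ be the acceptance set of a deviation measure $\mathcal D$ as in Theorem 3. Let $N>0$ be nonconstant and let $P'=pP$ be a probability measure, with $N$, $1/N$, $p$ and $1/p$ bounded. The following are equivalent:*

(a) *$\mathcal A/N$ is the acceptance set of a finite, continuous, law-invariant deviation measure relative to $P'$;*

(b) *$\mathcal R=-e_\tau$ for some $\tau\in(0,\frac12)$, and $p=N/EN$.*

**Proof.** Under (b), $\mathcal A=\{X\mid E|X|\le kEX\}$ for some $k>1$. The $P'$-expectations of $|X/N|$ and $X/N$ are $E|X|/EN$ and $EX/EN$. So $\mathcal A/N$ has the same description relative to $P'$.

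Under (a), choose a relabeling $\psi$ with $P\circ\psi^{-1}=P'$, as is possible on a standard atomless space. Then $TX=(X/N)\circ\psi$ is an order isomorphism from $\mathcal D$ to a deviation measure $\mathcal D_2$ covered by Theorem 3. We have
$$E[TX]=E[(p/N)X],\qquad \|TX\|^2=E[(p/N^2)X^2].$$

Suppose case (a) of Theorem 3 held. A multiplication operator of finite rank is zero, so the proportionality of $q_2\circ T$ and $q_1$ would force first $p/N^2$ and then $p/N$ to be constant. This is impossible because $N$ is nonconstant.

Since $T1$ is nonconstant, $T$ is not elementary. Thus $\mathcal D_2=\mathcal D_{c,k}$, and
$$TX=ab\,j\,(X\circ\varphi)+a\,[\,1-c+(c-b)j\,]\,EX$$
with $j$ nonconstant. Taking $X=1_A$ with $P(A)>0$ shows that the expression in brackets vanishes outside $\psi^{-1}(A)\cup\varphi^{-1}(A)$. Letting $P(A)\to0$, we see that it vanishes almost surely. Hence $b=c=1$ and $\mathcal D=\mathcal D_{1,k}$, which means that $\mathcal R=-e_\tau$. The equation $E[TX]=aEX$ gives $p=aN$. □

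## 7 Conclusions

For finite, continuous, law-invariant deviation measures on $\mathcal L^2$ of a standard atomless space, the acceptably sure order alone determines the deviation measure up to scale and reflection. Such inequalities are thus far more rigid than almost sure ones. Apart from the case of standard deviation, the linear part of every isomorphism preserves expectation up to a factor. It also carries cash to cash, except for the multiples of standard deviation and of expectile deviations.

The deviation measures with nonelementary symmetries are precisely the multiples of standard deviation, mean absolute deviation and expectile deviations. Only the expectile acceptance sets remain in the class after a nonconstant change of numéraire of the bounded kind considered here. We have not classified the isomorphisms for deviation measures that take the value $\infty$, or for spaces with atoms, where Example 5 shows that the answer must be different.
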